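# A direct correctness proof for filter-based abstractions of partially observable linear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon reach-avoid control of discrete-time linear systems whose initial state, process noise, and measurement noise are independent and Gaussian. Badings, Poonawala, Stoelinga, and Jansen abstract the Kalman mean of such a system as an interval Markov decision process (iMDP). Their main theorem turns an abstract policy of robust value $p^\star$ into a controller that succeeds within $N$ steps with probability at least $p^\star-(1-\beta)(N+1)$. This requires that the intervals contain the exact transition probabilities, and that the goal and obstacle margins cover the estimation error with probability at least $\beta$ at each step. We prove the theorem by one induction and a union bound. The induction shows that the sequence of abstract states is a path of a finite MDP and is independent of the current estimation error. It needs no simulation relation and no theorem about the Kalman filter. The same argument replaces $N$ by the expected duration of the abstract path.

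**Index Terms:** Reach-avoid control, Kalman filter, interval Markov decision process, controller refinement, soundness.

## I. Introduction

A controller that relies on noisy sensors acts on an estimate of the state, while its safety depends on the state itself. If the controller is designed on a finite model, the estimate is further reduced to the cell of a partition. A correctness proof has to account for both losses of information.

Badings, Poonawala, Stoelinga, and Jansen [1] give such a proof for linear Gaussian systems. They introduce a fully observable system for the Kalman mean, relate it to the original system by a union bound, and relate it to a finite model by a probabilistic simulation relation. In this paper, we address the following problem:

> Derive the reach-avoid guarantee of [1, Theorem 2], for the same abstraction and controller and with the same constant, directly from the equations of the system and the filter.

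We work under the assumptions that the argument in [1] uses: independent Gaussian noise, a well-defined Kalman gain, valid probability intervals, and margins that cover the chosen error set. As printed, [1] measures the error in the maximum norm but the margins in the Euclidean norm. Remark 1 shows that the bound can fail with this mismatch. We therefore require the margins to cover the error set, as the rectangular margins described in [1] do.

### Our proof scheme

*Step 1 – Independence.* We record the finite sequence of abstract states visited by the Kalman mean. One covariance identity shows that this sequence, the next innovation, and the next estimation error are mutually independent. The next abstract state is a function of the first two, so the independence carries over to the next step. This yields the law of the abstract path and the law of the error together.

*Step 2 – Union bound.* If the abstract path reaches its goal and the system fails, then one of $N+1$ estimation errors has exceeded its margin.

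### Related work

The abstraction, the controller, and the union bound in Step 2 are due to [1]. Steering to a target point makes the successor distribution independent of the position within a cell. This observation is used in [1] and is spelled out for fully observable systems in [2, Remark 4].

Correctness of such abstractions is usually derived from a behavioral relation. The proof in [1] invokes the theory of simulation relations for MDPs on general state spaces [3], and related relations are used in [2], [4]. The intuition that the adversary of an iMDP can imitate the concrete system appears, for example, in [5]. The papers [2], [4], and [5] assume that the state is observed.

Kalman filtering is also used for model reduction with controller refinement in [6]. Recent work on partial observability includes stochastic simulation functions [7] and barrier functions with conformal error bounds [8]. These works concern different constructions, and we know of no other proof of [1, Theorem 2].

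Our individual tools are classical. The covariance identity is the orthogonality of error and innovation [9], [10]. Writing a Markov chain as a function of its state and fresh noise is the random mapping representation [11, Sect. 1.2]. Our contribution is to combine them in one induction that conditions only on a finite path, which removes the intermediate system and the theory needed to reason about it.

### Paper outline

Sects. II–IV restate the model and the construction of [1]. Sect. V contains the whole proof. We sharpen the bound in Sect. VI and compare the two proofs in Sect. VII.

## II. Foundations

We write $\mathcal N(\mu,\Sigma)$ for a possibly degenerate Gaussian law, and $\sigma_{0:k}$ for $(\sigma_0,\dots,\sigma_k)$. We use two standard facts about Gaussian vectors. Linear functions of independent Gaussian vectors are jointly Gaussian, and jointly Gaussian vectors with zero cross-covariance are independent.

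### A. LTI systems

The linear time-invariant (LTI) system $\mathcal S$ has state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^p$, and measurement $y_k\in\mathbb R^q$, with

$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_{k+1}=Cx_{k+1}+v_{k+1}. \tag{1}
$$

The admissible inputs form a bounded convex set $\mathcal U$. A controller $\phi$ chooses $u_k$ as a measurable function of $y_1,\dots,y_k$, and $\mathcal S(\phi)$ denotes the closed loop.

**Assumption 1.** The vectors $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_k\sim\mathcal N(\mu_{w_k},\Sigma_{w_k})$, and $v_{k+1}\sim\mathcal N(0,\Sigma_{v_{k+1}})$, for $k\ge0$, are mutually independent.

**Definition 1 (Reach-avoid property).** Fix a horizon $N\in\mathbb N$ and disjoint compact sets $\mathcal X_G,\mathcal X_C\subset\mathbb R^n$ of goal and critical states. We write $\mathcal S(\phi)\models\varphi$ for the event that, for some $t\le N$, we have $x_t\in\mathcal X_G$ and $x_0,\dots,x_t\notin\mathcal X_C$.

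### B. Markov decision processes

An MDP has finitely many states and actions, an initial state $s_I$, and a successor distribution $P(s,a)$ for each action $a$ enabled in a state $s$. We call a state *active* if some action is enabled in it. Every inactive state has one fixed successor.

A policy $\pi$ assigns an enabled action to each finite path that ends in an active state. We write $\mathcal M(\pi,P)$ for the resulting random path from $s_I$. An iMDP specifies an interval for each transition probability, and $\mathcal P$ is the set of transition functions that respect these intervals.

## III. Gaussian Belief and Augmented Property

**Definition 2 (Kalman recursion).** Starting from $\Sigma_0$, define the deterministic matrices

$$
\begin{aligned}
Q_{k+1}&=A\Sigma_kA^\top+\Sigma_{w_k}, & W_{k+1}&=CQ_{k+1}C^\top+\Sigma_{v_{k+1}},\\
K_{k+1}&=Q_{k+1}C^\top W_{k+1}^{-1}, & \Sigma_{k+1}&=(I-K_{k+1}C)Q_{k+1},
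\end{aligned} \tag{2}
$$

where, as in [1], the inverse is assumed to exist. Starting from $\mu_0$, define the prediction, the innovation, and the mean by

$$
\hat\mu_{k+1}=A\mu_k+Bu_k+\mu_{w_k},\quad
\nu_{k+1}=y_{k+1}-C\hat\mu_{k+1},\quad
\mu_{k+1}=\hat\mu_{k+1}+K_{k+1}\nu_{k+1}. \tag{3}
$$

We use these equations only as definitions, and never assume that they describe a posterior distribution.

Fix $\beta\in(0,1)$. The *augmented property* uses a contracted goal set $\mathcal X_G^k$ and an expanded critical set $\mathcal X_C^k$ at each time $k\le N$. Both are Borel sets.

**Assumption 2 (Margins).** For each $k\le N$, there is a Borel set $E_k$ of probability at least $\beta$ under $\mathcal N(0,\Sigma_k)$ such that, for all $e\in E_k$,

$$
\mu\in\mathcal X_G^k\ \Rightarrow\ \mu+e\in\mathcal X_G,
\qquad
\mu\notin\mathcal X_C^k\ \Rightarrow\ \mu+e\notin\mathcal X_C. \tag{4}
$$

In [1], $E_k$ is a cube $[-\varepsilon_k,\varepsilon_k]^n$, and (4) is what the first step of the proof of [1, Theorem 1] uses. It holds when the halfwidths of goal boxes are decreased, and those of critical boxes increased, by $\varepsilon_k$. It also holds for Euclidean margins if $E_k$ is the corresponding Euclidean ball.

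**Remark 1 (A cube with Euclidean margins does not suffice).** Take $n=2$, $N=1$, $\beta=0.999$, $A=0$, $B=C=\Sigma_0=\Sigma_{v_1}=I$, $\Sigma_{w_0}=10^6I$, and $\mu_0=\mu_{w_0}=0$. A standard normal variable exceeds $3.5$ in absolute value with probability below $0.0005$, so the smallest feasible cube has $\varepsilon_0\le3.5$.

Let $\mathcal X_G$ be the centered disc of radius $\varepsilon_0$, and let $\mathcal X_C$ be a distant point. The Euclidean contraction of $\mathcal X_G$ by $\varepsilon_0$ is $\{\mu_0\}$. An abstraction whose domain contains $\mu_0$ thus starts in its goal state, and the claimed bound would be $0.998$. However, $u_0$ is deterministic, so the density of $x_1=u_0+w_0$ is at most $(2\pi\cdot10^6)^{-1}$, and

$$
\Pr(x_0\in\mathcal X_G)+\Pr(x_1\in\mathcal X_G)\le\bigl(1-\exp(-6.125)\bigr)+6.125\cdot10^{-6}<0.9979 .
$$

## IV. Filter-Based Abstraction

### A. Interval MDP

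*1) States.* Partition a compact set $\mathcal X\subset\mathbb R^n$ into Borel regions $R_1,\dots,R_m$, for example polytopes. There is a state $s_i^k$ for each region $R_i$ and time $0\le k\le N$, a goal state $s_g$, and a failure state $s_\star$. Taking the first case that applies, define

$$
T(\mu,k)=\begin{cases}
s_\star & \text{if }\mu\notin\mathcal X\text{ or }\mu\in\mathcal X_C^k,\\
s_g & \text{if }\mu\in\mathcal X_G^k,\\
s_i^k & \text{if }\mu\in R_i.
\end{cases} \tag{5}
$$

The initial state is $s_I=T(\mu_0,0)$.

*2) Actions.* Each action $a$ has a target point $d_a$. It is enabled in $s_i^k$, for $k<N$, if every $\mu\in R_i$ admits some $u\in\mathcal U$ with $A\mu+Bu+\mu_{w_k}=d_a$. No action is enabled in $s_i^N$, $s_g$, or $s_\star$. The successor of $s_g$ is $s_g$, and the successor of every other inactive state is $s_\star$.

*3) Transition probabilities.* For an enabled action, the exact successor distribution is

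$$
P(s_i^k,a)=\text{law of }T(d_a+\delta,\,k+1),\qquad
\delta\sim\mathcal N\bigl(0,\,K_{k+1}W_{k+1}K_{k+1}^\top\bigr). \tag{6}
$$

We index the margins in (6) and the measurement noise in (2) by the time $k+1$ to which they refer, although some formulas in [1] print $k$.

The iMDP is obtained by computing (6) numerically and placing an interval around each result. As in [1], the intervals are assumed to cover the numerical error.

**Assumption 3 (Valid intervals).** $P\in\mathcal P$.

Let $p(\pi,P')$ be the probability that $\mathcal M(\pi,P')$ visits $s_g$ by time $N$. Such a path necessarily avoids $s_\star$. The robust value, attained by a policy $\pi^\star$, is

$$
p^\star=\max_\pi\ \min_{P'\in\mathcal P}\ p(\pi,P').
$$

### B. Controller refinement

**Definition 3 (Refined controller).** A controller *refines* $\pi$ if it acts as follows, starting from $\sigma_0=s_I$.

- If $\sigma_k$ is active, it takes $a=\pi(\sigma_{0:k})$ and applies an input for which $\hat\mu_{k+1}=d_a$. We then set $\sigma_{k+1}=T(\mu_{k+1},k+1)$.
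- If $\sigma_k$ is inactive, it applies any input, and $\sigma_{k+1}$ is the fixed successor of $\sigma_k$.

An active $\sigma_k$ equals $T(\mu_k,k)$, because fixed successors are inactive. By the definition of enabled actions, the vector $r=d_a-A\mu_k-\mu_{w_k}$ then lies in $B\mathcal U$. The condition $\hat\mu_{k+1}=d_a$ says that $Bu_k=r$.

**Remark 2.** The controller of [1] applies $u_k=B^+r$, where $B^+$ is the pseudoinverse. It satisfies Definition 3, since $BB^+r=r$ on the range of $B$. This input lies in $\mathcal U$ if $B$ has full column rank. Otherwise, admissibility may require another solution of $Bu_k=r$. Our results cover every measurable choice of solution.

## V. Correctness of the Controller

The last assertion of the following theorem is [1, Theorem 2].

**Theorem 1.** *Consider the recursion and the abstraction of Sects. III and IV under Assumptions 1–3. For every policy $\pi$ and every controller $\phi$ that refines it,*

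$$
\Pr(\mathcal S(\phi)\models\varphi)\ \ge\ \min_{P'\in\mathcal P}p(\pi,P')-(1-\beta)(N+1).
$$

*In particular, for $\pi=\pi^\star$, the satisfaction probability is at least $p^\star-(1-\beta)(N+1)$.*

*Proof.* Let $e_k=x_k-\mu_k$.

*Step 1 – Independence.* We show by induction on $k\le N$ that

> $(H_k)$: the path $\sigma_{0:k}$ has the law of $\mathcal M(\pi,P)$ up to time $k$, the error $e_k$ has law $\mathcal N(0,\Sigma_k)$, and the two are independent.

This holds for $k=0$, as $\sigma_0$ is constant. Assume $(H_k)$ with $k<N$, and drop the index $k+1$ from $Q$, $W$, $K$, and $\nu$. With $z=x_{k+1}-\hat\mu_{k+1}$, Eqs. (1) and (3) give, whatever the input,

$$
z=Ae_k+w_k-\mu_{w_k},\qquad \nu=Cz+v_{k+1},\qquad e_{k+1}=z-K\nu .
$$

The pair $(\sigma_{0:k},e_k)$ is a function of $x_0$, $w_{0:k-1}$, and $v_{1:k}$. By $(H_k)$ and Assumption 1, the four variables $\sigma_{0:k},e_k,w_k,v_{k+1}$ are therefore mutually independent. Hence $(z,\nu,e_{k+1})$ is a centered Gaussian vector independent of $\sigma_{0:k}$. We have $\operatorname{Cov}(z)=Q$, $\operatorname{Cov}(\nu)=W$, and $\operatorname{Cov}(z,\nu)=QC^\top$, so (2) yields

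$$
\begin{aligned}
\operatorname{Cov}(e_{k+1},\nu)&=QC^\top-KW=0,\\
\operatorname{Cov}(e_{k+1})&=\operatorname{Cov}(e_{k+1},z)=Q-KCQ=\Sigma_{k+1}.
\end{aligned} \tag{7}
$$

Thus $\sigma_{0:k}$, $\nu$, and $e_{k+1}\sim\mathcal N(0,\Sigma_{k+1})$ are mutually independent.

If $\sigma_k$ is inactive, then $\sigma_{k+1}$ is its fixed successor. Otherwise,

$$
\sigma_{k+1}=T\bigl(d_{\pi(\sigma_{0:k})}+K\nu,\ k+1\bigr). \tag{8}
$$

Since $K\nu\sim\mathcal N(0,KWK^\top)$ is independent of $\sigma_{0:k}$, this is exactly the transition (6). In both cases, $\sigma_{0:k+1}$ is a function of $(\sigma_{0:k},\nu)$, so it is independent of $e_{k+1}$. This proves $(H_{k+1})$.

*Step 2 – Union bound.* By $(H_N)$, with probability $p(\pi,P)$ there is a first time $t\le N$ with $\sigma_t=s_g$. All earlier states are then active, since an inactive one would have trapped the path in $s_\star$. So $\sigma_k=T(\mu_k,k)\ne s_\star$ for all $k\le t$.

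If also $e_k\in E_k$ for all $k\le t$, then (4) and (5) give $x_0,\dots,x_t\notin\mathcal X_C$ and $x_t\in\mathcal X_G$. Therefore,

$$
p(\pi,P)\ \le\ \Pr(\mathcal S(\phi)\models\varphi)+\sum_{k=0}^N\Pr(e_k\notin E_k). \tag{9}
$$

Each term of the sum is at most $1-\beta$, by $(H_k)$ and Assumption 2. Since $P\in\mathcal P$, the theorem follows. $\blacksquare$

## VI. Effective Time Horizon

Theorem 1 charges $1-\beta$ for every time step, even after the abstract path has ended. The independence in $(H_k)$ removes these charges, by the argument familiar from Wald's identity [12]. Let $\tau\le N$ be the first time at which the abstract path is inactive.

**Corollary 1.** *Under the assumptions of Theorem 1,*

$$
\Pr(\mathcal S(\phi)\models\varphi)\ \ge\ \min_{P'\in\mathcal P}\Bigl\{p(\pi,P')-(1-\beta)\,\mathbb E^{\pi,P'}[\tau+1]\Bigr\},
$$

*where the expectation is taken over $\mathcal M(\pi,P')$.*

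*Proof.* In Step 2 we have $t=\tau$, so the $k$th term of the sum in (9) can be replaced by $\Pr(\tau\ge k,\ e_k\notin E_k)$. The event $\{\tau\ge k\}$ is determined by $\sigma_{0:k}$. By $(H_k)$, this term is thus at most $(1-\beta)\Pr(\tau\ge k)$. Finally, $\sum_{k=0}^N\Pr(\tau\ge k)=\mathbb E^{\pi,P}[\tau+1]$ by $(H_N)$, and $P\in\mathcal P$. $\blacksquare$

This bound is never smaller than that of Theorem 1. It is a worst-case expected total reward on the same iMDP, so it requires no new abstraction.

## VII. Comparison with the Existing Proof

The proof in [1] passes through three intermediate results. Its Lemma 1 derives a stochastic system for the mean from the theorem that the Kalman filter computes a Gaussian posterior. Its Theorem 1 compares that system with $\mathcal S$. Its Lemma 2 establishes a simulation relation with the finite model, and then imports from [3] the fact that such relations preserve path probabilities.

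Our proof keeps the union bound and needs neither imported theorem. The two lines of (7) take the place of the filtering theorem, and the identity (8) takes the place of the simulation theorem. We condition only on the finitely many values of $\sigma_{0:k}$, so no conditional densities, kernels on continuous spaces, or couplings arise.

The induction also proves that the noise driving the mean is independent of the abstract past. This is needed to identify path probabilities, and it is left implicit in [1, Lemma 1], whose proof computes the law of a single noise term.

## VIII. Conclusion

For linear Gaussian systems with valid margins and probability intervals, the reach-avoid guarantee of the filter-based abstraction follows from one invariant: the abstract path has the law of the finite MDP and is independent of the current Gaussian error. The invariant also replaces the horizon in the error term by the expected duration of the path. Gaussianity is what turns the zero covariance in (7) into independence, so other noise models would need a substitute for that step.
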